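\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}\newcommand{\bG}{\mathbf G}\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}\newcommand{\bO}{\mathbf O}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\be}{\mathbf e}\newcommand{\bff}{\mathbf f}\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}\newcommand{\one}{\mathbf 1}
\newcommand{\bSigma}{{\boldsymbol\Sigma}}\newcommand{\bGamma}{{\boldsymbol\Gamma}}
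\newcommand{\bLambda}{{\boldsymbol\Lambda}}\newcommand{\bOmega}{{\boldsymbol\Omega}}
\newcommand{\bxi}{{\boldsymbol\xi}}\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\ST}{\hat\bSigma^{\mathcal T}}
\newcommand{\SuT}{\hat\bSigma_u^{\mathcal T}}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]

\begin{document}

\title{Convergence Rates of Generic POET through a Congruence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fan, Liu and Wang showed that three entrywise bounds on pilot estimators yield the rates of convergence of the Principal Orthogonal complEment Thresholding (POET) covariance estimator under several matrix norms. We give a short proof of this theorem by elementary matrix algebra. The eigenvector equation identifies the loadings up to a rotation. A congruence close to the identity then removes the error in the low-rank part exactly. The proof uses no spectral perturbation theorem, no Sherman--Morrison--Woodbury expansion and no separation among the spiked eigenvalues. Separately, we derive their eigenvector theorems for sub-Gaussian and for elliptical data from one short lemma.
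\end{abstract}

\section{Introduction}

This paper concerns the estimation of a large covariance matrix in the approximate factor model
\begin{equation}\label{model}
\by_t=\bB\bff_t+\bu_t,\qquad t=1,\dots,n.
\end{equation}
Only $\by_t\in\mathbb R^p$ is observed. The $m$ factors $\bff_t$ have identity covariance and are uncorrelated with the noise $\bu_t$, and $\bB$ is a $p\times m$ loading matrix. Our aim is a simpler proof of the main result of \citet{FLW}, their Theorem 2.1. We refer to that paper as FLW and use the numbering of its 2015 arXiv version.

Thresholding of sparse covariance matrices was developed by \citet{BL}, \citet{RLZ} and \citet{CL}. Covariance estimation with observed factors was studied by \citet{FFL} and \citet{FLM11}, and \citet{FLM13} introduced POET for latent factors. The contribution of FLW was to free POET from the sample covariance matrix, so that it applies to heavy-tailed data.

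Later work has mostly addressed the inputs of the procedure. \citet{FWZ18} obtain pilot eigenvectors from an $\ell_\infty$ perturbation bound; see also \citet{FWZZ}. \citet{DZ} and \citet{XMWF} construct new pilots for elliptical data, and \citet{FWZ19} prove an analogue of the theorem for observed factors. Our main subject is the passage from the inputs to the final rates.

\subsection{Background on the pilot conditions}

Under \eqref{model}, the covariance matrix of $\by_t$ is
\begin{equation}\label{decomp}
\bSigma=\bB\bB'+\bSigma_u,
\end{equation}
where $\bSigma_u=(\sigma_{u,ij})$ is that of $\bu_t$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\bSigma$, with orthonormal eigenvectors $\bxi_1,\dots,\bxi_p$. Put $\bLambda=\diag(\lambda_1,\dots,\lambda_m)$, $\bGamma=(\bxi_1,\dots,\bxi_m)$ and $a_n=\sqrt{\log p/n}$. FLW start from a symmetric $\hat\bSigma$, a diagonal $\hat\bLambda$ and a $p\times m$ matrix $\hat\bGamma$ such that
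\begin{equation}\label{pilot}
\begin{aligned}
\|\hat\bSigma-\bSigma\|_{\max}&=O_P(a_n),\\
\|(\hat\bLambda-\bLambda)\bLambda^{-1}\|_{\max}&=O_P(a_n),\\
\|\hat\bGamma-\bGamma\|_{\max}&=O_P(a_n/\sqrt p).
\end{aligned}
\end{equation}
No relation among the three pilots is assumed.

\subsection{Main contributions}

The proof in FLW has three parts besides thresholding. We replace each of them.

First, FLW compare the eigenpairs of $\bSigma$ and $\bB\bB'$ one at a time, using Weyl's inequality and the theorem of \citet{DK}. This needs gaps of order $p$ among the spikes. We substitute \eqref{decomp} into the eigenvector equation and read off that $\hat\bB=\hat\bGamma\hat\bLambda^{1/2}$ is entrywise close to a rotation of $\bB$. Eigenvectors play no further role.

Second, FLW split the relative Frobenius error into blocks in the eigenbasis of $\bSigma$. One block is bounded by a theorem quoted from \citet{FW}, and another by a second use of Davis--Kahan. Once the loadings are aligned, a single display suffices.

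Third, FLW invert both the estimator and $\bSigma$ by the Sherman--Morrison--Woodbury formula and compare the results factor by factor. This is the customary route, taken also by \citet{LYB} and \citet{FLM11,FLM13}. Direct perturbation is unavailable because the error in the low-rank part can diverge in spectral norm. We observe that this error is small when written multiplicatively: $\hat\bB\hat\bB'=\bM\bB\bB'\bM'$ with $\bM$ close to $\bI$. Congruence by $\bM^{-1}$ cancels it, and direct perturbation applies to what remains.

Several ingredients are borrowed. That principal components approximate loadings goes back to \citet{CR}. Our matrix $\bQ$ in \eqref{two} is a population version of the rotation matrix of \citet{Bai}; see also \citet{BN}. The thresholding step is the argument of \citet{BL} and \citet{RLZ}. Bounding the relative Frobenius error through $\bB'\bSigma^{-1}\bB$ is due to \citet{FFL} and \citet{FLM11,FLM13}. Multiplicative perturbations are familiar in numerical linear algebra \citep{EI}, but we have not seen them used for POET.

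The main proof occupies Appendix \ref{appA} and quotes no outside result. As a separate addition, we prove the theorems by which FLW verify \eqref{pilot}, their Theorems 3.1, 3.2 and 4.1, from one lemma.

\subsection{Notations}

A prime denotes the transpose. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral (or Euclidean), Frobenius and entrywise maximum norms. The relative Frobenius norm is $\|\bA\|_{\bSigma}=p^{-1/2}\|\bSigma^{-1/2}\bA\bSigma^{-1/2}\|_F$, and $\preceq$ is the positive semi-definite order. We write $x\lesssim y$ if $x\le Cy$ for all large $n$, with $C$ independent of $n$ and $p$, and $x\asymp y$ if also $y\lesssim x$. For a random variable, $\|X\|_{\psi_\alpha}=\sup_{k\ge1}k^{-1/\alpha}(\E|X|^k)^{1/k}$. For a random vector, $\|\bz\|_{\psi_2}=\sup_{\|\bu\|=1}\|\bu'\bz\|_{\psi_2}$.

\subsection{Organization}

Section \ref{sec2} describes the procedure and states the main theorem. Sections \ref{sec3} and \ref{sec4} treat pilots for sub-Gaussian and elliptical data, and Section \ref{sec5} is a brief discussion. The proofs are in the appendices.

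\section{The high-level theorem}\label{sec2}

\subsection{Spiked covariance model}

\begin{assum}[Spiked covariance]\label{spike}
The number $m$ is fixed and $p\to\infty$ with $n$. For constants $c_0,C_0>0$,
\[
c_0p\le\lambda_m\le\lambda_1\le C_0p,\qquad c_0\le\lambda_p\le\lambda_{m+1}\le C_0 .
\]
\end{assum}

FLW assume in addition that the spikes are distinct and that the average of the other eigenvalues converges. Theorem \ref{main} needs neither condition.

\subsection{The generic POET procedure}

Form the residual $\hat\bSigma_u=(\hat\sigma_{u,ij})=\hat\bSigma-\hat\bGamma\hat\bLambda\hat\bGamma'$ and the thresholds $\tau_{ij}=\tau(\hat\sigma_{u,ii}\hat\sigma_{u,jj})^{1/2}$. Let $\SuT$ have the same diagonal as $\hat\bSigma_u$ and off-diagonal entries
\[
s_{ij}(\hat\sigma_{u,ij})\,I(|\hat\sigma_{u,ij}|\ge\tau_{ij}).
\]
Here $s_{ij}=s_{ji}$ is any shrinkage rule with $|s_{ij}(x)-x|\le\tau_{ij}$. The estimator of $\bSigma$ is
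\[
\ST=\hat\bGamma\hat\bLambda\hat\bGamma'+\SuT .
\]
For a fixed $q\in[0,1]$, and with $0^0=0$, define
\[
m_p=\max_{i\le p}\sum_{j\le p}|\sigma_{u,ij}|^q,\qquad w_n=a_n+\frac1{\sqrt p},\qquad r_n=m_pw_n^{1-q}.
\]

\subsection{Rates of convergence}

\begin{thm}[FLW, Theorem 2.1]\label{main}
Suppose that Assumption \ref{spike} and \eqref{pilot} hold, that $\|\bB\|_{\max}\lesssim1$ and $\|\bSigma_u\|\lesssim1$, and that $r_n\to0$. Take $\tau\asymp w_n$ with a sufficiently large constant. Then
\begin{align}
\|\SuT-\bSigma_u\|&=O_P(r_n),\label{R1}\\
\|\ST-\bSigma\|_{\max}&=O_P(w_n),\label{R2}\\
\|\ST-\bSigma\|_{\bSigma}&=O_P\Big(\frac{\sqrt p\log p}{n}+r_n\Big),\label{R3}\\
\|(\ST)^{-1}-\bSigma^{-1}\|&=O_P(r_n).\label{R4}
\end{align}
With $\bSigma_u$ bounded below, in the sense that $\|\bSigma_u^{-1}\|\lesssim1$, we also have
\begin{equation}\label{R5}
\|(\SuT)^{-1}-\bSigma_u^{-1}\|=O_P(r_n).
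\end{equation}
\end{thm}

The statement makes explicit two conventions of FLW. Both are necessary.

\emph{The lower bound on $\bSigma_u$.} FLW write it as $C^{-1}\le\|\bSigma_u\|$, and their proof uses it as a bound on $\|\bSigma_u^{-1}\|$. The literal condition is not enough for \eqref{R5}. To see this, take $p=n=k^3$, $q=0$, $\bB=\one_p$, $\bP=\bI_k-\one_k\one_k'/k$ and
\[
\bSigma_u=\bP\otimes\bI_k\otimes\bI_k+\bI_k\otimes\bP\otimes\bI_k+\bI_k\otimes\bI_k\otimes\bP .
\]
Then $\|\bSigma_u\|=3$, $\lambda_1=p$, and the other $\lambda_j$ lie in $\{1,2,3\}$. Also $m_p=3k-2$, so $r_n\to0$. Yet $\bSigma_u\one_p=\mathbf 0$, so $\bSigma_u^{-1}$ does not exist. We prove the other four rates with no lower bound on $\bSigma_u$.

\emph{The threshold constant.} The precise assertion is as follows. For each $\epsilon>0$ there is a $K$ such that, if $Kw_n\le\tau\lesssim w_n$, each error is at most a constant times its rate with probability at least $1-\epsilon$ for all large $n$. If the bounds in \eqref{pilot} hold with a fixed constant and probability tending to one, a single $K$ serves for every $\epsilon$. In general $K$ must depend on $\epsilon$. For example, take $p=n$, $\bB=\one_p$, $\bSigma_u=\bI$, exact $\hat\bLambda$ and $\hat\bGamma$, and $\hat\bSigma=\bSigma+Za_n(\one_p\one_p'-\bI)$ with $Z$ standard normal. For $\tau=Kw_n$, the error in \eqref{R1} is at least of order $pa_n$ on the event $Z>2K+1$.

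\section{Sub-Gaussian factor models}\label{sec3}

In this section and the next the observations are independent and identically distributed and, as in FLW, $p\ge n$. The results concern individual eigenvectors, so we restore FLW's assumption of distinct spikes, in the form that their proofs use:
\begin{equation}\label{gap}
\lambda_j-\lambda_{j+1}\gtrsim p,\qquad j\le m.
\end{equation}
Write $\bGamma_\perp=(\bxi_{m+1},\dots,\bxi_p)$. The sign of an estimated eigenvector $\hat\bxi_j$ is fixed by $\bxi_j'\hat\bxi_j\ge0$.

\begin{assum}[Sub-Gaussian data]\label{sg}
$\by_t=\bSigma^{1/2}\bz_t$, where $\bz_t$ has mean zero, identity covariance and $\|\bz_t\|_{\psi_2}\lesssim1$.
\end{assum}

FLW also impose a lower-tail condition on $\|\bz_t\|^2$, which we do not need.

\begin{thm}[FLW, Theorems 3.1 and 3.2]\label{thmSG}
Let Assumptions \ref{spike} and \ref{sg} and \eqref{gap} hold, and let $(\hat\lambda_j,\hat\bxi_j)$ be the ordered eigenpairs of $n^{-1}\sum_t\by_t\by_t'$. For $j\le m$, we have $|\hat\lambda_j/\lambda_j-1|=O_P(n^{-1/2})$ and
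\begin{itemize}
\item[(i)] $\|\hat\bxi_j-\bxi_j\|=O_P(n^{-1/2})$;
\item[(ii)] $\|\bOmega\bGamma_\perp'\hat\bxi_j\|_{\max}=O_P(a_n/\sqrt p)$ for every nonrandom $p\times(p-m)$ matrix $\bOmega$ with orthonormal columns.
\end{itemize}
\end{thm}

FLW denote $\bGamma'\hat\bxi_j$ and $\bGamma_\perp'\hat\bxi_j$ by $\hat\bxi_{jA}$ and $\hat\bxi_{jB}$. In the setting of Theorem \ref{main} the diagonal of $\bSigma$ is bounded, so $\lambda_j\bxi_j\bxi_j'\preceq\bSigma$ gives $\|\bGamma\|_{\max}\lesssim p^{-1/2}$. The last condition in \eqref{pilot} then follows from (i), (ii) and
\begin{equation}\label{split}
\hat\bxi_j-\bxi_j=\bGamma\bGamma'(\hat\bxi_j-\bxi_j)+\bGamma_\perp\bGamma_\perp'\hat\bxi_j .
\end{equation}
The second condition is part of the theorem. When $\log p\le n$, the first follows from \eqref{bern} below and a union bound over the entries.

\section{Elliptical factor models}\label{sec4}

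\subsection{Elliptical distribution}

\begin{assum}[Elliptical data]\label{ell}
$\by_t=\bmu+\zeta_t\bSigma^{1/2}\bU_t$, where $\bU_t$ is uniform on the unit sphere of $\mathbb R^p$ and $\zeta_t$ is an almost surely positive scalar independent of $\bU_t$.
\end{assum}

If $\E\zeta_t^2=p$, then $\bSigma$ is the covariance matrix. No moment of $\zeta_t$ is needed for the next theorem.

\subsection{Multivariate Kendall's tau}

The estimator of \citet{CM}, studied in high dimensions by \citet{HL}, is
\[
\hat\bK=\binom n2^{-1}\sum_{s<t}k(\by_s,\by_t),\qquad
k(\by_s,\by_t)=\frac{(\by_s-\by_t)(\by_s-\by_t)'}{\|\by_s-\by_t\|^2}.
\]

\begin{thm}[FLW, Theorem 4.1]\label{thmED}
Let Assumptions \ref{spike} and \ref{ell} and \eqref{gap} hold. Then the $m$ leading eigenvectors of $\hat\bK$ satisfy (i) and (ii) of Theorem \ref{thmSG}.
\end{thm}

FLW prove this through dual Gram matrices and a coupling with a rescaled sample. Our proof notes that $p\hat\bK$ is an average of sub-Gaussian sample covariance matrices, so that the lemma behind Theorem \ref{thmSG} applies again.

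By \eqref{split}, the theorem supplies the last condition in \eqref{pilot}. FLW obtain the first from marginal Kendall's tau and robust variance estimates, a step we leave unchanged. For the leading eigenvalues of that pilot, the second condition follows from the first by Weyl's inequality and $\|\hat\bSigma-\bSigma\|\le p\|\hat\bSigma-\bSigma\|_{\max}$.

\section{Discussions}\label{sec5}

The proof of Theorem \ref{main} uses $\hat\bLambda$ and $\hat\bGamma$ only to produce a matrix $\hat\bB$ within $O_P(w_n)$ of a rotation of $\bB$ in the max norm. Any other loading estimator of this accuracy gives the same five rates. The proof also explains why POET can estimate $\bSigma^{-1}$ in spectral norm when its error for $\bSigma$ diverges. After a change of coordinates close to the identity, the error for $\bSigma$ is only $O_P(r_n)$. Such a change can move the large matrix $\bSigma$ far, but it barely moves the bounded matrix $\bSigma^{-1}$.

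\appendix

\section{Proofs in Section 2}\label{appA}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Fix $\epsilon>0$. We work on an event of probability at least $1-\epsilon$ on which the three norms in \eqref{pilot} are at most a constant times their rates. The rest is deterministic, and $n$ is taken large.

\medskip\noindent\emph{Step 1: the loadings.}
Put $\bA=\bGamma\bLambda^{1/2}$, $\bV=\bGamma\bLambda^{-1/2}$ and $\bQ=\bB'\bV$. Substituting \eqref{decomp} into $\bA=\bSigma\bV$ and $\bI_m=\bV'\bSigma\bV$ gives
\begin{equation}\label{two}
\bA=\bB\bQ+\bSigma_u\bV,\qquad \bI_m=\bQ'\bQ+\bV'\bSigma_u\bV .
\end{equation}
Since $\|\bV\|\lesssim p^{-1/2}$, the second identity shows that the singular values of the $m\times m$ matrix $\bQ$ are $1+O(1/p)$. Replacing them by $1$ gives an orthogonal $\bO$ with $\|\bQ-\bO\|\lesssim1/p$. Since $\|\bB\|\lesssim\sqrt p$, the first identity yields $\|\bA-\bB\bO\|\lesssim p^{-1/2}$. We rename $\bB\bO$ as $\bB$, which preserves $\bB\bB'$ and the bound $\|\bB\|_{\max}\lesssim1$. Thus
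\begin{equation}\label{AB}
\|\bA-\bB\|\lesssim p^{-1/2}.
\end{equation}
In particular $\|\bA\|_{\max}\lesssim1$ and $\|\bGamma\|_{\max}\lesssim p^{-1/2}$.

The diagonal of the inequality $\bB\bB'+\bSigma_u\succeq\bA\bA'+c_0(\bI-\bGamma\bGamma')$ now gives $\sigma_{u,ii}\ge c_0-O(p^{-1/2})$. Hence $\sigma_{u,ii}\asymp1$ uniformly in $i$, and $m_p\gtrsim1$. As $r_n\to0$, it follows that $w_n\to0$ and $w_n\lesssim r_n$.

The diagonal of $\hat\bLambda$ is therefore positive and of order $p$. Let $\hat\bB=\hat\bGamma\hat\bLambda^{1/2}$ and
\[
\bD=\hat\bB-\bB=(\hat\bGamma-\bGamma)\hat\bLambda^{1/2}+\bA\{(\hat\bLambda\bLambda^{-1})^{1/2}-\bI_m\}+(\bA-\bB).
\]
The entries of the three terms are $O(a_n)$, $O(a_n)$ and $O(p^{-1/2})$, so
\begin{equation}\label{D}
\|\bD\|_{\max}\lesssim w_n,\qquad\|\bD\|_F\lesssim\sqrt p\,w_n .
\end{equation}

\medskip\noindent\emph{Step 2: thresholding.}
Write $\ST-\bSigma=\bL+\bS$, where
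\[
\bL=\hat\bB\hat\bB'-\bB\bB'=\bB\bD'+\bD\bB'+\bD\bD',\qquad\bS=\SuT-\bSigma_u .
\]
By \eqref{D}, $\|\bL\|_{\max}\lesssim w_n$. Hence
\[
\delta:=\|\hat\bSigma_u-\bSigma_u\|_{\max}=\|\hat\bSigma-\bSigma-\bL\|_{\max}\lesssim w_n,
\]
and so $\hat\sigma_{u,ii}\asymp1$. No constant so far depends on $\tau$. We can thus choose $K$ so that $Kw_n\le\tau\lesssim w_n$ implies $2\delta\le\tau_{ij}\lesssim w_n$.

Let $i\ne j$. If $|\hat\sigma_{u,ij}|<\tau_{ij}$, then $|S_{ij}|=|\sigma_{u,ij}|\le\frac32\tau_{ij}$. Otherwise $|S_{ij}|\le\frac32\tau_{ij}\le3|\sigma_{u,ij}|$. On the diagonal, $|S_{ii}|\le\delta\le\sigma_{u,ii}$. In every case
\[
|S_{ij}|\lesssim\min(|\sigma_{u,ij}|,w_n)\le|\sigma_{u,ij}|^qw_n^{1-q}.
\]
So $\|\bS\|_{\max}\lesssim w_n$, which proves \eqref{R2}. The spectral norm of a symmetric matrix is at most its largest absolute row sum, so $\|\bS\|\lesssim r_n$, which is \eqref{R1}.

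\medskip\noindent\emph{Step 3: the relative Frobenius norm.}
We have $\|\bSigma^{-1}\|\lesssim1$, and $\|\bSigma^{-1/2}\bB\|\le1$ because $\bB\bB'\preceq\bSigma$. Therefore
\[
\|\bL+\bS\|_{\bSigma}\lesssim p^{-1/2}\big(\|\bD\|_F+\|\bD\|_F^2\big)+\|\bS\|\lesssim w_n+\sqrt p\,w_n^2+r_n .
\]
Since $\sqrt p\,w_n^2\le2\sqrt p\log p/n+2w_n$ and $w_n\lesssim r_n$, this is \eqref{R3}.

\medskip\noindent\emph{Step 4: the inverses.}
If $\|\bX^{-1}\|\lesssim1$ and $\|\bY\|\to0$, the Neumann series shows that $\bX+\bY$ is invertible and
\begin{equation}\label{inv}
\|(\bX+\bY)^{-1}-\bX^{-1}\|\lesssim\|\bY\|.
\end{equation}
When $\|\bSigma_u^{-1}\|\lesssim1$, the choice $(\bX,\bY)=(\bSigma_u,\bS)$ gives \eqref{R5}.

For \eqref{R4}, note that the singular values of $\bB$ are of order $\sqrt p$, by \eqref{AB} and $\bA'\bA=\bLambda$. So
\[
\bM=\bI+\bD(\bB'\bB)^{-1}\bB'
\]
satisfies $\bM\bB=\hat\bB$ and $\|\bM-\bI\|\lesssim p^{-1/2}\|\bD\|_F\lesssim w_n$. Its inverse $\bN$ satisfies $\bN\hat\bB=\bB$ and, by \eqref{inv}, $\|\bN-\bI\|\lesssim w_n$. Consequently
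\[
\bN\ST\bN'=\bB\bB'+\bN(\bSigma_u+\bS)\bN'=\bSigma+\bR,\qquad\|\bR\|\lesssim w_n\|\bSigma_u\|+\|\bS\|\lesssim r_n .
\]
By \eqref{inv} again, $\ST$ is invertible, and the three factors of
\[
(\ST)^{-1}=\bN'(\bSigma+\bR)^{-1}\bN
\]
are within $O(r_n)$ of the bounded matrices $\bI$, $\bSigma^{-1}$ and $\bI$. This proves \eqref{R4}.
\end{proof}

\section{Proofs in Section 3}\label{appB}

We use two standard facts. By Weyl's inequality, corresponding ordered eigenvalues of symmetric matrices $\bX$ and $\bY$ differ by at most $\|\bX-\bY\|$. If $\E X=0$ and $\|X\|_{\psi_1}\le L$, then $\E e^{sX}\le e^{Cs^2L^2}$ for $|s|\le c/L$, where $c,C>0$ are absolute constants \citep[Lemma 5.15]{Ver}.

\begin{lem}\label{key}
Let Assumption \ref{spike} hold and $p\ge n$. Let $\hat\bG$ be the average of finitely many, possibly dependent, matrices, each distributed as
\[
\frac1{\bar n}\sum_{i=1}^{\bar n}\bSigma^{1/2}\bz_i\bz_i'\bSigma^{1/2}.
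\]
Here $\bar n\asymp n$, and the $\bz_i$ are independent copies of a vector $\bz$ with $\|\bz\|_{\psi_2}\lesssim1$. Suppose that $\bG=\E\hat\bG$ equals $\sum_l\theta_l\bxi_l\bxi_l'$, where $\theta_1\ge\dots\ge\theta_p$ and $\theta_j-\theta_{j+1}\gtrsim p$ for $j\le m$. Then for $j\le m$ the ordered eigenpairs $(\hat\theta_j,\hat\bxi_j)$ of $\hat\bG$ satisfy $|\hat\theta_j-\theta_j|=O_P(p/\sqrt n)$, as well as (i) and (ii) of Theorem \ref{thmSG}.
\end{lem}

\begin{proof}
Put $\bE=\hat\bG-\bG$. For fixed nonzero $\bu,\bv$, let
\[
T=\frac{\bu'\bE\bv}{\|\bSigma^{1/2}\bu\|\,\|\bSigma^{1/2}\bv\|}.
\]
If $\hat\bG$ consists of one matrix, $T$ is the mean of $\bar n$ independent centered variables, whose $\psi_1$ norms are bounded by the Cauchy--Schwarz inequality. So $\E T^2\lesssim1/n$ and $\E e^{sT}\le e^{Cs^2/n}$ for $|s|\le cn$. By convexity both bounds pass to averages. Chernoff's bound then gives, for $x>0$,
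\begin{equation}\label{bern}
\mathbb P\big\{|T|>C(\sqrt{x/n}+x/n)\big\}\le2e^{-x}.
\end{equation}

(i) Summing second moments,
\[
\E\|\bE\|_F^2=\sum_{k,l}\E(\bxi_k'\bE\bxi_l)^2\lesssim(\tr\bSigma)^2/n\lesssim p^2/n .
\]
Weyl's inequality gives the claim about $\hat\theta_j$. Hence, with probability tending to one, $\hat\theta_j\gtrsim p$ and $|\hat\theta_j-\theta_l|\gtrsim p$ for all $l\ne j$. Since $(\hat\theta_j-\theta_l)\bxi_l'\hat\bxi_j=\bxi_l'\bE\hat\bxi_j$ and $\bxi_j'\hat\bxi_j\ge0$,
\[
\|\hat\bxi_j-\bxi_j\|^2\le2\sum_{l\ne j}(\bxi_l'\hat\bxi_j)^2\lesssim\|\bE\|^2/p^2=O_P(1/n).
\]

(ii) Let $\bv_1',\dots,\bv_p'$ be the rows of $\bOmega\bGamma_\perp'$. They have norm at most one and are orthogonal to $\bxi_1,\dots,\bxi_m$. For $l>m$ we have $\lambda_l\lesssim1$ and $\theta_l=\lambda_l\E(\bxi_l'\bz)^2\lesssim1$. Thus $\|\bSigma^{1/2}\bv_k\|\lesssim1$ and $\|\bG\bv_k\|\lesssim1$.

Suppose first that $\log p\le n$. Apply \eqref{bern} with $x=3\log p$ to the $p^2$ pairs $(\bxi_l,\bv_k)$. With probability tending to one, $|\bxi_l'\bE\bv_k|\lesssim\sqrt{\lambda_l}\,a_n$ for all $k$ and $l$. Summing squares over $l$ gives $\|\bE\bv_k\|\lesssim\sqrt p\,a_n$. Since $p\ge n$,
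\[
\hat\theta_j|\bv_k'\hat\bxi_j|=|\hat\bxi_j'\hat\bG\bv_k|\le\|\bG\bv_k\|+\|\bE\bv_k\|\lesssim1+\sqrt p\,a_n\lesssim\sqrt p\,a_n .
\]
If $\log p>n$, apply \eqref{bern} to the pairs $(\bv_k,\bv_k)$ instead. As $\hat\bG\succeq\mathbf 0$, this gives $\hat\theta_j(\bv_k'\hat\bxi_j)^2\le\bv_k'\hat\bG\bv_k\lesssim a_n^2$ for all $k$. In both cases $\hat\theta_j\gtrsim p$ yields $\max_k|\bv_k'\hat\bxi_j|\lesssim a_n/\sqrt p$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmSG}]
Apply Lemma \ref{key} to the sample covariance matrix, with $\bar n=n$ and $\theta_l=\lambda_l$.
\end{proof}

\section{Proofs in Section 4}\label{appC}

The averaging over permutations below is due to \citet{Hoe}. Sub-Gaussian bounds for spatial signs were used by \citet{HL}. Formula \eqref{theta} is in Proposition 3 of \citet{DTV}; we include a derivation.

\begin{proof}[\bf Proof of Theorem \ref{thmED}]
We check the hypotheses of Lemma \ref{key} for $\hat\bG=p\hat\bK$. With $\bar n=\lfloor n/2\rfloor$, this matrix is the average over all permutations $\pi$ of $\{1,\dots,n\}$ of
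\[
\frac1{\bar n}\sum_{i=1}^{\bar n}p\,k(\by_{\pi(2i-1)},\by_{\pi(2i)}),
\]
and each such sum has independent terms. The vector $\zeta_1\bU_1-\zeta_2\bU_2$ is rotation invariant and almost surely nonzero, so its direction $\bU$ is uniform on the sphere. Hence
\[
p\,k(\by_1,\by_2)=\bSigma^{1/2}\bz\bz'\bSigma^{1/2},\qquad\bz=\frac{\sqrt p\,\bU}{\|\bSigma^{1/2}\bU\|}.
\]
Write a standard normal vector as $\bg=\|\bg\|\bU$, with $\|\bg\|$ independent of $\bU$. We have $\|\bSigma^{1/2}\bU\|^2\ge c_0$, and $p^h\le\E\|\bg\|^{2h}$ for $h\ge1$ by Jensen's inequality. Therefore $\E|\bu'\bz|^{2h}\le c_0^{-h}\,\E|\bu'\bg|^{2h}$ for every $\bu$, and so $\|\bz\|_{\psi_2}\lesssim1$.

It remains to examine $\bG=p\,\E(\bSigma^{1/2}\bg\bg'\bSigma^{1/2}/\bg'\bSigma\bg)$. By the sign symmetry of the coordinates $g_l=\bxi_l'\bg$, it is diagonal in the basis $(\bxi_l)$. Let $\phi(t)=\prod_l(1+2t\lambda_l)^{-1/2}$. Writing $1/x=\int_0^\infty e^{-tx}dt$ and taking the Gaussian expectation gives
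\begin{equation}\label{theta}
\theta_j=p\,\E\frac{\lambda_jg_j^2}{\sum_l\lambda_lg_l^2}=p\int_0^\infty\frac{\lambda_j}{1+2t\lambda_j}\,\phi(t)\,dt .
\end{equation}
Using $1+x\le e^x$ in every factor, we obtain for all $j<p$
\[
\theta_j-\theta_{j+1}=p\int_0^\infty\frac{(\lambda_j-\lambda_{j+1})\,\phi(t)}{(1+2t\lambda_j)(1+2t\lambda_{j+1})}\,dt
\ge\frac{p(\lambda_j-\lambda_{j+1})}{3\tr\bSigma}.
\]
So the $\theta_j$ are ordered. Since $\tr\bSigma\lesssim p$, \eqref{gap} gives the required gaps, and Lemma \ref{key} applies.
\end{proof}

\end{document}
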